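# Convergence Rates for Multiway Cuts by Unsupervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering into three or more groups is commonly posed as the minimization of a multiway graph cut. Such cuts are known to be consistent, but rates of convergence have been available only for two clusters. We prove a rate for any number of clusters. For Gaussian weights of bandwidth $h$ on $n$ samples from a $d$-dimensional manifold, the optimal multiway ratio cut, normalized cut and modularity are within $O(h+\sqrt{\log n/(nh^d)})$ of their continuum limits. This gives the rate $(\log n/n)^{1/(d+2)}$. The term of order $h$ cannot be improved, already for modularity with three clusters. The proof reads the cut of a labeling as the error bound of the plug-in classifier trained on it. We show that this bound controls the boundary volume of a nearby partition, with constants that depend neither on the dimension nor, for equal class weights, on the number of classes. As a second consequence, the surface area of a labeling with any number of classes can be tested to arbitrary accuracy with the number of queries that Neeman obtained for two classes.

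## 1 Introduction

Graph-based clustering methods join nearby data points and search for a balanced partition that cuts little weight. Standard objectives include the ratio cut, the normalized cut [19] and modularity. Their statistical justification is that the cut approximates the weighted volume of the cluster boundary [16]. The optimal partition of the sample should therefore approach a low density separation of the underlying distribution.

This justification is well developed qualitatively. Arias-Castro et al. [2] treat a restricted family of two-way cuts. García Trillos et al. [8] prove consistency of unrestricted two-way and multiway cuts, and Müller and Penrose [15] extend the range of bandwidths for two-way cuts. Davis and Sethuraman [5] prove consistency of modularity clustering. The multi-class Gaussian cut energy is studied by Esedoğlu and Otto [6] in the continuum and by Laux and Lelmi [11] on data graphs. These multiway results use compactness and give no rate. García Trillos, Murray and Thorpe [7] obtained the first rate for an unrestricted cut, about $n^{-1/(4d+2)}$ for the Cheeger constant of an $\varepsilon$-graph. They mention the multiway problems but treat only two clusters. To our knowledge, no rate is known for three or more.

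The obstruction is geometric. With two clusters, one smooths the labeling and uses the coarea formula to select a level set of small perimeter. With more clusters, the level sets selected for different classes overlap or leave gaps. The direct repair costs a constant factor, because an arbitrary labeling may have junctions of three classes all along its boundary. The same obstruction limits the surface area testers of Kothari et al. [10] and Neeman [17] to two classes.

We remove it, starting from an idea of Yang and Huang [21]. Following the training scheme of [20], they score a hypothetical labeling by the error of the plug-in classifier trained on it. They bound this error through $\sum_{i\ne j}\mathbb E[\eta_i\eta_j]$, where $\eta$ is the estimated regression function; this is also the asymptotic nearest neighbor error [4]. A convolution of two Gaussians then turns the bound into a graph cut. We run this argument backwards, so that every labeling with a small cut yields a smooth classifier with a small undecided region. Theorem 1 converts such a classifier into a partition, losing only a factor $1+O(h)$ beyond the sampling error. Theorem 2 deduces the rate for multiway cuts, and Theorem 3 shows that a loss of order $h$ really occurs. Theorem 4 gives the tester.

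Several ingredients are borrowed. Averaging over thresholds under the Bakry–Ledoux gradient bound [3] comes from [10,17]. The stress tensor and its discrepancy are standard in phase field theory [9]. Quadratic estimates for divergence-free tensors belong to compensated compactness; see Serre [18]. Charging for the undecided region is analogous to the wet foam model [13]. The new step is Lemma 1, in which Bochner's formula bounds the total cost of shrinking that region to nothing. It needs no regularity theory for optimal partitions.

Section 2 sets up the problem. Section 3 proves the results and explains the connection to property testing, and Section 4 concludes.

## 2 The Model

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, with a measure $m=e^{-U}dx$ for a smooth $U$. Norms and inner products refer to $m$. For vector-valued $g$ we put $\|g\|_1=\sum_i\|g_i\|_1$ and $\|g\|_2^2=\sum_i\|g_i\|_2^2$. The $m$-weighted total variation measure of a function $g$ is $|Dg|$. Standard facts on functions of bounded variation (BV) are in [1].

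A *soft labeling* is a measurable map $\eta$ from $\mathcal M$ to the probability simplex in $\mathbb R^Q$. Its *plug-in classifier* is $F_\eta=\arg\max_i\eta_i$. A *partition* is a soft labeling $v$ with values in the basis vectors $\mathbf e_1,\dots,\mathbf e_Q$, which we identify with the labels. The boundary volume of its $i$-th class is $p_i(v)=|Dv_i|(\mathcal M)$.

### The Multiway Cut of a Hypothetical Labeling

We make two assumptions on the data.

**(A)** $\mathcal M$ is a submanifold of $\mathbb R^D$ of dimension $d\ge2$. The points $X_1,\dots,X_n$, $n\ge3$, are independent with a smooth positive density $f$.

**(B)** $\delta:=h+\sqrt{\log n/(nh^d)}$ is less than a sufficiently small constant.

Let $K_h(z)=(2\pi h^2)^{-d/2}e^{-|z|^2/2h^2}$ for $z\in\mathbb R^D$, and let $\hat f(x)=\frac1n\sum_lK_h(x-X_l)$. Fix $\alpha,\beta\in\mathbb R$. For a labeling $Y\in\{1,\dots,Q\}^n$ define

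$$
p_i(Y)=\frac{\sqrt{2\pi}}{n^2h}\sum_{l:\,Y_l=i}\ \sum_{k:\,Y_k\ne i}\frac{K_h(X_l-X_k)}{\hat f(X_l)^\alpha\hat f(X_k)^\alpha},
\qquad
V_i(Y)=\frac1n\sum_{l:\,Y_l=i}\hat f(X_l)^\beta .
$$

The continuum counterparts are $p_i(v)$, taken with $m=f^{2-2\alpha}dx$, and $V_i(v)=\int v_if^{1+\beta}dx$. For both labelings and partitions, $\mathcal F$ denotes one of the objectives

$$
\sum_i\frac{p_i}{V_i}\qquad\text{or}\qquad\sum_ip_i+\gamma\sum_iV_i^2\quad(\gamma>0). \tag{1}
$$

The first is taken to be infinite if a class is empty. It is the multiway ratio cut of [8] when $\alpha=\beta=0$, and the normalized cut when $\alpha=0$, $\beta=1$. The values $\alpha=\frac12$ and $\alpha=1$ give the kernels of [21]. The second objective is the multiway form of modularity as written in [7].

Let $\mathcal F_n^*=\min_Y\mathcal F(Y)$ and $\mathcal F^*=\min_v\mathcal F(v)$. The latter minimum exists by BV compactness. For the ratio objective, the isoperimetric inequality keeps the $V_i$ away from zero along a minimizing sequence.

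### The Plug-in Classifier and Its Error Bound

Put $b=h/\sqrt2$. A labeling $Y$ trains the soft labeling

$$
\eta_i=\frac{a_i}{a},\qquad a_i(x)=\frac1n\sum_{l:\,Y_l=i}\frac{K_b(x-X_l)}{\hat f(X_l)^{\alpha}},\qquad a=\sum_ia_i . \tag{2}
$$

For any soft labeling $\eta$, any scale $b>0$ and class weights $c_i>0$, the rescaled error bound is

$$
\mathcal E=\frac{\sqrt\pi}{b}\sum_ic_i\int\eta_i(1-\eta_i)\,dm .
$$

Let $L=\Delta-\nabla U\cdot\nabla$ and $P_t=e^{tL}$. For $\lambda>0$ and a smooth function $\rho$, the following penalty keeps $g$ close to $\eta$, both locally and in class volumes:

$$
\Psi(g)=\lambda\|P_{1/\lambda^2}(g-\eta)\|_2^2+\lambda\sum_i\Big|\int(g_i-\eta_i)\rho\,dm\Big| .
$$

We write

$$
j_*=\min_{v\text{ a partition}}\Big\{\sum_ic_ip_i(v)+\Psi(v)\Big\},\qquad \omega=\frac{\|\nabla\rho\|_2^2}{\lambda}.
$$

The geometric results use only the following assumptions.

**(C1)** $\mathrm{Ric}+\nabla^2U\ge-\lambda^2$.

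**(C2)** For some $B\ge1$, we have $B^{-1}\le c_i\le B$ and $0\le\rho\le B$. Moreover, either all $c_i$ are equal or $Q\le B$.

Finally, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $I=\phi\circ\Phi^{-1}$. Recall that $I(y)\ge c\,y(1-y)$ for an absolute $c>0$.

## 3 Main Results

We first relate the error bound to boundary volume, and then apply the relation to graph cuts and to testing. In Sections 3.1 and 3.2, constants $C$ depend only on $B$.

### 3.1 From Soft Labelings to Partitions

Let $\mathcal S=\{y\in[0,1]^Q:\sum_iy_i\le B\}$. The *undecided region* of $g:\mathcal M\to\mathcal S$ is $\Gamma(g)=\{g\notin\{\mathbf e_1,\dots,\mathbf e_Q\}\}$. For $\mathcal S$-valued $g$ and $g'$,

$$
|\Psi(g)-\Psi(g')|\le(2+B)\lambda\|g-g'\|_1 . \tag{3}
$$

**Lemma 1.** *Under (C1)–(C2), for every $\mu>0$ and every Lipschitz $g:\mathcal M\to\mathcal S$,*

$$
j_*+\omega\le e^{C\lambda/\mu}\Big(\int\max\Big\{\mu1_{\Gamma(g)},\ \sum_ic_i|\nabla g_i|\Big\}dm+\Psi(g)+\omega\Big).
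$$

*Proof.* We minimize a differentiable version of the bracket. We then show that the logarithm of the minimum grows at rate $O(\lambda/\mu^2)$ as $\mu$ increases.

*Step 1: the variational problem.* Fix $r\ge2$. Obtain $\Psi_r$ from $\Psi$ by replacing each absolute value $|z|$ with $\sqrt{z^2+r^{-2}}-r^{-1}$. Then $\Psi-\lambda Q/r\le\Psi_r\le\Psi$, and (3) holds for $\Psi_r$.

For $g\in BV(\mathcal M;\mathcal S)$, consider the pair of measures $(\mu1_{\Gamma(g)}m,\ \sum_ic_i|Dg_i|)$. Let $\sigma$ be its total variation measure for the $\ell_r$ norm on $\mathbb R^2$. Thus

$$
\mu1_{\Gamma(g)}m=y_0\sigma,\qquad c_i|Dg_i|=y_i\sigma,\qquad y=\sum_{i\ge1}y_i,\qquad y_0^r+y^r=1\quad\sigma\text{-a.e.}
$$

Put $J_\mu(g)=\sigma(\mathcal M)$ and $j(\mu)=\min_g\{J_\mu(g)+\Psi_r(g)\}+\omega$.

By duality, $J_\mu(g)$ is a supremum of expressions $\mu\int_{\Gamma(g)}\chi_0\,dm+\sum_ic_i\int\chi_1\,d|Dg_i|$ with continuous $\chi_0,\chi_1\ge0$. Each is lower semicontinuous in $L^1$, the first term by Fatou's lemma. Hence the minimum is attained.

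Fix a minimizer $g$. Write $j=j(\mu)$ and $E=\sigma(\mathcal M)\le j$, and set

$$
q=\mu\,y_0^{r-1}1_{\Gamma(g)},\qquad\text{so that}\qquad qm=y_0^r\sigma .
$$

The derivative of $\mu'\mapsto J_{\mu'}(g)$ at $\mu$ is $\mu^{-1}\int q\,dm$. Steps 2–4 prove that

$$
\mu\int q\,dm\le C\lambda j . \tag{4}
$$

*Step 2: the energy does not concentrate.* Let $O$ be open with smooth boundary, and replace $g$ by $\mathbf e_1$ on $O$. This removes the energy in $O$ and creates a jump of cost at most $2B^2|D1_O|(\mathcal M)$. By minimality and (3),

$$
\sigma(O)\le C|D1_O|(\mathcal M)+C\lambda m(O).
$$

Let $F\ge0$ be smooth with $\|F\|_1=E$, and let $\Lambda>0$. Apply the last inequality to $O=\{F>s\}$ and integrate over $s>\Lambda$. The coarea formula, Cauchy–Schwarz and $m(F>\Lambda)\le E/\Lambda$ give

$$
\int F\,d\sigma\le C(\Lambda+\lambda)E+C\|\nabla F\|_2\sqrt{E/\Lambda}.
$$

If also $\|\nabla F\|_2^2\le\Lambda^2\int F\,d\sigma$, it follows that $\int F\,d\sigma\le C(\Lambda+\lambda)E$.

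Let $\sigma_t$ be the smooth density of $P_t\sigma$, and let $R=\lambda^2(\lambda^2-L)^{-1}$. This operator is Markov and self-adjoint, with $0\le R\le1$ and $-LR=\lambda^2(1-R)$. By the spectral theorem, the gradient condition holds for $(F,\Lambda)=(\sigma_{2t},t^{-1/2})$ and for $(F,\Lambda)=(R\sigma_{2t},\lambda)$. Therefore

$$
\|\sigma_t\|_2^2\le C(t^{-1/2}+\lambda)E,\qquad
\langle\sigma_t,R\sigma_t\rangle\le C\lambda E,\qquad
\|\nabla R\sigma_{2t}\|_2^2\le C\lambda^3E . \tag{5}
$$

*Step 3: the first variation.* Transport $g$ for a time $\tau$ along a smooth vector field $\xi$. Put $\operatorname{div}_m\xi=\operatorname{div}\xi-\nabla U\cdot\xi$, and let $\nu_i$ be the unit direction of $Dg_i$. After pulling back, and up to a uniform $O(\tau^2)$:

- the measure $1_{\Gamma(g)}m$ is multiplied by $1+\tau\operatorname{div}_m\xi$;
- the measure $|Dg_i|$ is multiplied by $1+\tau(\operatorname{div}_m\xi-\nabla\xi(\nu_i,\nu_i))$.

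The derivative of $\Psi_r$ is $\sum_i\int g_i\operatorname{div}_m(\psi_i\xi)\,dm$, where

$$
\psi_i=2\lambda P_{2/\lambda^2}(g_i-\eta_i)+\lambda\theta_i\rho
$$

for some constants $\theta_i\in[-1,1]$. Set $T=y^{r-1}\sum_{i\ge1}y_i\,\nu_i\otimes\nu_i$ and $W=\sum_ig_i\nabla\psi_i$. Since $g$ is a minimizer,

$$
\int\operatorname{div}_m\xi\,d\sigma=\int T:\nabla\xi\,d\sigma-\int(g\cdot\psi)\operatorname{div}_m\xi\,dm-\int W\cdot\xi\,dm . \tag{6}
$$

The tensor $T$ is positive semidefinite with trace $y^r$, so its Hilbert–Schmidt norm satisfies $|T|\sigma\le\sigma-qm$. Also $|g\cdot\psi|\le C\lambda$. Using $\sum_ig_i\le B$ and $\|\nabla P_sF\|_2^2\le s^{-1}\|F\|_2^2$, we obtain

$$
\|W\|_2^2\le C\lambda^4\|P_{1/\lambda^2}(g-\eta)\|_2^2+C\lambda^2\|\nabla\rho\|_2^2\le C\lambda^3j .
$$

*Step 4: Bochner's formula.* Put $u=-\lambda^{-2}R\sigma_t$, so that $Lu=(1-R)\sigma_t$. Take $\xi=\nabla P_tu$ in (6). The left side equals $\|\sigma_t\|_2^2-\langle\sigma_t,R\sigma_t\rangle$. We have $\|\operatorname{div}_m\xi\|_1\le2E$, and $\|\xi\|_2^2\le CE/\lambda$ by (5). Hence

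$$
\|\sigma_t\|_2^2\le\int|\nabla^2P_tu|\,d(\sigma-qm)+C\lambda j . \tag{7}
$$

Let $H=(|\nabla^2u|^2+\lambda^2|\nabla u|^2)^{1/2}$. By the Ricci identities, the pair $Z=(\nabla^2P_tu,\lambda\nabla P_tu)$, with $u$ held fixed, satisfies $|(\partial_t-L)Z|\le C'|Z|$. Here $L$ acts through the Levi-Civita connection, and $C'$ depends only on $\mathcal M,U,\lambda$. Kato's inequality and the maximum principle give

$$
|\nabla^2P_tu|\le e^{C't}P_tH .
$$

The constant $C'$ will disappear as $t\to0$. The integrated Bochner formula and (C1) give

$$
\|H\|_2^2\le\|Lu\|_2^2+2\lambda^2\|\nabla u\|_2^2
=\big\langle\sigma_t,\big[(1-R)^2+2R(1-R)\big]\sigma_t\big\rangle\le\|\sigma_t\|_2^2 .
$$

Put $q_t=P_tq$. Since $0\le q_t\le\sigma_t$,

$$
\langle H,\sigma_t-q_t\rangle\le\tfrac12\|\sigma_t\|_2^2+\tfrac12\|\sigma_t-q_t\|_2^2\le\|\sigma_t\|_2^2-\tfrac12\langle\sigma_t,q_t\rangle .
$$

The integral in (7) is at most $e^{C't}\langle H,\sigma_t-q_t\rangle$. Therefore

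$$
\tfrac12\langle\sigma_t,q_t\rangle\le(e^{C't}-1)\|\sigma_t\|_2^2+C\lambda j .
$$

As $t\to0$, the first term on the right vanishes by (5). Since $\sigma\ge\mu1_{\Gamma(g)}m$,

$$
\langle\sigma_t,q_t\rangle\ge\mu\langle P_t1_{\Gamma(g)},P_tq\rangle\longrightarrow\mu\int q\,dm .
$$

This proves (4).

*Step 5: integration in $\mu$.* The function $j$ is continuous, because $j(\mu)\le j(\mu')\le(\mu'/\mu)j(\mu)$ for $\mu'\ge\mu$. By (4), its upper right derivative is at most $C\lambda j/\mu^2$. Hence $j(\mu')\le e^{C\lambda/\mu}j(\mu)$ for all $\mu'\ge\mu$.

As $\mu'\to\infty$, the minimizers stay bounded in BV and the measure of their undecided regions tends to zero. A subsequence converges in $L^1$ to a partition $v$ with

$$
\sum_ic_ip_i(v)+\Psi_r(v)+\omega\le e^{C\lambda/\mu}j(\mu).
$$

For the Lipschitz map in the statement, $J_\mu$ is at most $2^{1/r}$ times the integral of the maximum. Let $r\to\infty$. ∎

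### 3.2 Boundary Volume By Plug-in Classifier

**Theorem 1.** *Assume (C1)–(C2). Let $\eta$ be a Lipschitz soft labeling such that, for some $\epsilon\ge0$,*

$$
b|\nabla\eta_i|\le I(\eta_i)+\epsilon\sqrt{I(\eta_i)}\qquad\text{a.e., for all }i. \tag{8}
$$

*If $\epsilon+\lambda b\le1/C$, there is a partition $v$ with*

$$
\sum_ic_ip_i(v)+\Psi(v)\le\mathcal E+C(\epsilon+\lambda b)(\mathcal E+\omega),
\qquad
m(v\ne F_\eta)\le\frac{C(\mathcal E+\omega)}{\lambda}.
$$

*Proof.* Let $\iota=I+\epsilon\sqrt I$ and $z(y)=b\int_{1/2}^ydy'/\iota(y')$. Then $z(1-y)=-z(y)$, and $|\nabla z(\eta_i)|\le1$ where $0<\eta_i<1$.

Fix a threshold $s\in(\frac12,1)$ and put $\ell=\ell(s)=2z(s)\le2b\,\Phi^{-1}(s)$. Let $\chi(y)$ be $\frac12+z(y)/\ell$ clipped to $[0,1]$. It rises from $0$ at $y=1-s$ to $1$ at $y=s$. With $c_0=\min_ic_i$ and $\bar\eta=\max_i\eta_i$, define

$$
g_i=\frac{c_0}{c_i}\big(2\chi(\eta_i)-1\big)_++\Big(1-\frac{c_0}{c_i}\Big)\chi(\eta_i).
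$$

At most one $\eta_i$ exceeds $\frac12$, so $g$ takes values in $\mathcal S$ in both cases of (C2). On $\{\bar\eta\ge s\}$, it equals the basis vector of $F_\eta$. With $\mu=2c_0/\ell$, the integral in Lemma 1 is therefore at most

$$
J_s=\frac1\ell\Big(2c_0\,m(\bar\eta<s)+\sum_i(c_i-c_0)\,m(1-s<\eta_i<s)\Big).
$$

Since $1-\bar\eta\le\sum_i\eta_i(1-\eta_i)$,

$$
\|g-\eta\|_1\le2B\,m(\bar\eta<s)+2\int(1-\bar\eta)\,dm\le C\ell J_s+Cb\mathcal E .
$$

By (3) and $\Psi(\eta)=0$, this gives $\Psi(g)\le C\lambda\ell J_s+C\lambda b\mathcal E$. Apply Lemma 1 and divide by $1+C\lambda\ell$. With a larger $C$,

$$
(1-C\lambda\ell(s))(j_*+\omega)\le J_s+C\lambda b\mathcal E+\omega . \tag{9}
$$

We integrate (9) against $d\nu=\frac{\sqrt\pi}b(2s-1)\ell(s)\,ds$ on $(\frac12,1)$. Two elementary relations are needed:

$$
\int_{1/2}^1(2s-1)1_{\{1-s<y<s\}}\,ds=y(1-y),\qquad
\int_{1/2}^1(2s-1)1_{\{\bar\eta<s\}}\,ds\le\frac12\sum_i\eta_i(1-\eta_i).
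$$

To check the second, suppose first that $\bar\eta\ge\frac12$. The left side is then $\bar\eta(1-\bar\eta)$, and $1-\eta_k\ge\bar\eta$ for every other class $k$. If $\bar\eta<\frac12$, the left side is $\frac14$ and the sum exceeds $\frac12$.

These relations give $\int J_s\,d\nu\le\mathcal E$. The bound on $\ell$ gives $\int\ell\,d\nu\le Cb$. By Fubini's theorem, the mass of $\nu$ is

$$
\sqrt\pi\int_0^1\frac{y(1-y)}{\iota(y)}\,dy\in[1-C\epsilon,\,1].
$$

Here we used $\int_0^1 y(1-y)I^{-1}dy=\int_{\mathbb R}\Phi(1-\Phi)=\pi^{-1/2}$ and $\int_0^1y(1-y)I^{-3/2}dy<\infty$. Consequently

$$
(1-C\epsilon-C\lambda b)(j_*+\omega)\le(1+C\lambda b)\mathcal E+\omega .
$$

The first claim follows, with $v$ a partition attaining $j_*$.

For the second claim, write $P=P_{1/\lambda^2}$. Under (C1), every BV function $F$ satisfies $\|F-PF\|_1\le C\lambda^{-1}|DF|(\mathcal M)$ with an absolute constant [12,3]. Let $\tilde g_i$ be $4\eta_i-2$ clipped to $[0,1]$. By (8),

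$$
|\tilde g_i-\eta_i|+b|\nabla\tilde g_i|\le C\eta_i(1-\eta_i). \tag{10}
$$

Thus $\|\eta-P\eta\|_1\le Cb\mathcal E+C\mathcal E/\lambda\le C\mathcal E/\lambda$. Where $v=\mathbf e_i\ne F_\eta$, we have $\eta_i\le\frac12$. Hence

$$
m(v\ne F_\eta)\le4\|v-\eta\|_2^2\le12\big(\|P(v-\eta)\|_2^2+\|v-Pv\|_1+\|\eta-P\eta\|_1\big)\le\frac{C(j_*+\mathcal E)}{\lambda}.
$$

The first claim gives $j_*\le C(\mathcal E+\omega)$. ∎

### 3.3 Multiway Cuts By Plug-in Classifier

In this subsection $m=f^{2-2\alpha}dx$, and constants may depend on $\mathcal M,f,Q,\alpha,\beta,\gamma$. The next lemma controls the classifiers trained on all $Q^n$ labelings through one event that does not involve the labels.

**Lemma 2.** *Under (A) and (B), with probability at least $1-1/n$, we have $\|\hat f-f\|_\infty\le C\delta$, and for every labeling $Y$ the soft labeling (2) has the following properties.*

1. *It satisfies (8) with $\epsilon=C\delta$.*
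2. $\frac{\sqrt\pi}b\int\eta_i(1-\eta_i)\,dm\le(1+C\delta)\,p_i(Y)$.
3. $\int\eta_if^{1+\beta}dx=(1+O(\delta))\,V_i(Y)$.
4. $\frac1n\#\{l:F_\eta(X_l)\ne Y_l\}\le Ch\sum_ip_i(Y)$.

*Proof.* For $x\in\mathcal M$ and a unit tangent vector $\theta$ at $x$, put $Z_l=(X_l-x)\cdot\theta/b$. Let $N$ be standard normal. We claim that, uniformly in $x$, $\theta$ and $t\ge0$, we have $\hat f=f+O(\delta)$ and

$$
\begin{aligned}
\frac1n\sum_l\frac{K_b(x-X_l)}{f(X_l)^\alpha}&=f(x)^{1-\alpha}+O(\delta),\\
\frac1n\sum_l\frac{K_b(x-X_l)}{f(X_l)^\alpha}\,e^{t^2/4}(Z_l-t)_+&=f(x)^{1-\alpha}e^{t^2/4}\,\mathbb E(N-t)_++O(\delta).
\end{aligned} \tag{11}
$$

For the expectations, write $\mathcal M$ near $x$ as a graph over the tangent plane, with tangent coordinate $bw$. Then $Z=w\cdot\theta$. The squared distance to $x$ is $b^2(|w|^2+O(b^2|w|^4))$, with a nonnegative error term. The area element is $1+O(b^2|w|^2)$, and $f=f(x)+O(b|w|)$. Moreover $e^{t^2/4}(w\cdot\theta-t)_+\le|w|e^{|w|^2/4}$. The rest of $\mathcal M$ contributes an exponentially small amount. So each bias is $O(b)$, uniformly in $t$.

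Every summand is at most $Cb^{-d}e^{-|x-X_l|^2/8b^2}$, and hence has variance at most $Cb^{-d}$. The summands are $Cb^{-d-1}$-Lipschitz in $(x,\theta,t)$, and those in the last line vanish when $t>\operatorname{diam}(\mathcal M)/b$. By (B), $b^{-1}$ is at most polynomial in $n$. Bernstein's inequality on a net of polynomial size proves the claim with probability at least $1-1/n$.

The summands are nonnegative, so (11) remains true with $\hat f(X_l)$ in place of $f(X_l)$. In particular, $a=(1+O(\delta))f^{1-\alpha}$.

*Property 1.* Let $\hat{\mathbb E}$ average over $l$ with weights proportional to $K_b(x-X_l)\hat f(X_l)^{-\alpha}$. By (11),

$$
\hat{\mathbb E}(Z-t)_+=\mathbb E(N-t)_++O(\delta e^{-t^2/4}).
$$

Taking $t=0$ and the directions $\pm\theta$ gives $\hat{\mathbb E}Z=O(\delta)$. Differentiating (2) gives

$$
b\,\partial_\theta\eta_i=\hat{\mathbb E}[Z1_{\{Y=i\}}]-\eta_i\hat{\mathbb E}Z .
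$$

Suppose $y=\eta_i(x)\in(0,\frac12]$, and put $t=\Phi^{-1}(1-y)$. Then $\mathbb E(N-t)_+=I(y)-ty$ and $e^{-t^2/4}=(2\pi)^{1/4}\sqrt{I(y)}$. Therefore

$$
b\,\partial_\theta\eta_i\le ty+\hat{\mathbb E}(Z-t)_++C\delta y\le I(y)+C\delta\sqrt{I(y)} .
$$

If $y>\frac12$, apply this to the union of the other classes. If $y\in\{0,1\}$, then $\eta_i$ is constant.

*Property 2.* We have $\eta_i(1-\eta_i)f^{2-2\alpha}\le(1+C\delta)\,a_i(a-a_i)$, and

$$
K_b(x-X_l)K_b(x-X_k)=K_h(X_l-X_k)\,K_{h/2}\Big(x-\frac{X_l+X_k}2\Big).
$$

Since $\sqrt\pi/b=\sqrt{2\pi}/h$, it suffices to prove $\int_{\mathcal M}K_r(x-z)\,dx\le1+Cr$ for small $r$ and every $z\in\mathbb R^D$. For $z\in\mathcal M$ this is the bias computation above.

Otherwise let $x_0$ be a nearest point of $\mathcal M$ to $z$, at distance $s$. The vector $z-x_0$ is normal to $\mathcal M$, so $|x-z|^2\ge s^2+(1-C_0s)|x-x_0|^2$ for all $x\in\mathcal M$. If $C_0s\le\frac12$, the integral is at most

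$$
e^{-s^2/2r^2}(1-C_0s)^{-d/2}(1+Cr)\le1+C'r .
$$

If $C_0s>\frac12$, it is exponentially small.

*Property 3.* We have $\eta_if^{1+\beta}=(1+O(\delta))\,a_if^{\alpha+\beta}$. Integrate, using $\int K_b(x-X_l)f(x)^{\alpha+\beta}dx=(1+O(b))f(X_l)^{\alpha+\beta}$.

*Property 4.* If $F_\eta(X_l)\ne Y_l=i$, then $\eta_i(X_l)\le\frac12$, so $(a-a_i)(X_l)\ge c$. Since $K_b\le2^{d/2}K_h$, the cut edges at $X_l$ have total weight at least $cn$. Sum over such $l$. ∎

The reverse comparison concerns a single partition and is standard; compare [7].

**Lemma 3.** *Let $v^*$ minimize $\mathcal F$, and let $Y_l^*$ be its label at $X_l$. Under (A) and (B), with probability at least $1-Ch^{d-1}$, for all $i$,*

$$
p_i(Y^*)\le p_i(v^*)+C\delta,\qquad|V_i(Y^*)-V_i(v^*)|\le C\delta .
$$

*Proof.* On the event of Lemma 2 we may replace $\hat f$ by $f$, at a relative cost $O(\delta)$. The claim for $V_i$ then follows from Chebyshev's inequality.

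For smooth $g:\mathcal M\to[0,1]$ we claim that

$$
\iint K_h(x-y)\big(f(x)f(y)\big)^{1-\alpha}|g(x)-g(y)|\,dx\,dy\le\sqrt{2/\pi}\,h(1+Ch)\|\nabla g\|_1+Ch^2 . \tag{12}
$$

Pairs at geodesic distance above a small constant $r_0$ contribute $O(h^2)$. For the others, write $y=\exp_xw$ and $x_s=\exp_x(sw)$. Then $|g(x)-g(y)|\le\int_0^1|\nabla g(x_s)\cdot\dot x_s|\,ds$. The remaining factors, including the Jacobian, are at most $k(|w|)f(x_s)^{2-2\alpha}$, where

$$
k(r)=(1+Cr)(2\pi h^2)^{-d/2}e^{-r^2(1-Cr^2)/2h^2}1_{\{r\le r_0\}} .
$$

The geodesic flow preserves $dx\,dw$ and $|w|$. These pairs therefore contribute at most $\|\nabla g\|_1\int k(|w|)|w_1|\,dw$, which proves (12).

By smooth approximation, (12) holds for $g=v_i^*$, with $p_i(v^*)$ in place of $\|\nabla g\|_1$. So the modified statistic $p_i(Y^*)$ has mean at most $p_i(v^*)+Ch$.

Up to a bounded factor, $h\,p_i(Y^*)$ is a U-statistic. Its kernel is at most $Ch^{-d}$, its conditional means are at most $C$, and its mean is at most $Ch$. Hence

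$$
\operatorname{Var}p_i(Y^*)\le\frac C{h^2}\Big(\frac hn+\frac{h^{1-d}}{n^2}\Big)\le\frac C{nh}. \tag{13}
$$

A deviation of size $\delta$ thus has probability at most $C/(nh\delta^2)\le Ch^{d-1}$. ∎

**Theorem 2.** *Assume (A) and (B). Fix $Q\ge2$ and either objective in (1). With probability at least $1-Ch^{d-1}$,*

$$
|\mathcal F_n^*-\mathcal F^*|\le C\Big(h+\sqrt{\frac{\log n}{nh^d}}\Big).
$$

*On the same event, let $Y$ be any optimal labeling and $F_\eta$ the classifier trained on it. Then $F_\eta$ agrees with $Y$ on all but a fraction $Ch$ of the sample. Moreover, for each $\tau\in[C\delta,1/C]$ there is a partition $v$ with*

$$
\mathcal F(v)\le\mathcal F^*+C\delta/\tau,\qquad m(v\ne F_\eta)\le C\tau .
$$

*Proof.* Work on the events of Lemmas 2 and 3. Lemma 3 gives $\mathcal F_n^*\le\mathcal F^*+C\delta$. Let $Y$ be optimal, so that $\mathcal F(Y)\le C$.

For the ratio objective we first exclude small clusters. Let $A=\|\eta_i\|_1$, which is comparable to $V_i(Y)$ by Lemma 2. Since $p_i(Y)\le CV_i(Y)$, that lemma also gives $\int\eta_i(1-\eta_i)\,dm\le ChA$. By (10),

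$$
\|\tilde g_i\|_1\ge A/2,\qquad\|\nabla\tilde g_i\|_1\le CA,\qquad m(\tilde g_i>0)\le2A .
$$

If $2A\le m(\mathcal M)/2$, the coarea formula and the isoperimetric inequality give $\|\nabla\tilde g_i\|_1\ge cA^{-1/d}\|\tilde g_i\|_1$. In either case $A\ge c$, and so $V_i(Y)\ge c$.

Choose $c_i=1/V_i(Y)$ for the ratio objective and $c_i=1$ for modularity. Let $\rho=f^{2\alpha+\beta-1}$, so that $\rho\,dm=f^{1+\beta}dx$. Then (C2) holds with a constant $B$.

Let $\lambda_0\le\lambda\le c/\delta$, where $\lambda_0\ge1$ is a large constant. Then (C1) holds and $\omega\le C$. Theorem 1 and Lemma 2 give a partition $v$ with $m(v\ne F_\eta)\le C/\lambda$ and

$$
\sum_ic_ip_i(v)+\lambda\sum_i|V_i(v)-V_i(Y)|\le\sum_ic_ip_i(Y)+C\lambda\delta . \tag{14}
$$

The right side is bounded independently of $\lambda_0$. So $p_i(v)\le C$, and in the ratio case $V_i(v)\ge V_i(Y)/2$ once $\lambda_0$ is large. For both objectives it follows that

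$$
\mathcal F(v)-\mathcal F(Y)\le\sum_ic_i\big(p_i(v)-p_i(Y)\big)+C_1\sum_i|V_i(v)-V_i(Y)| ,
$$

with $C_1$ independent of $\lambda_0$. Taking $\lambda_0\ge C_1$ and using (14), we obtain $\mathcal F(v)\le\mathcal F_n^*+C\lambda\delta$.

The choice $\lambda=\lambda_0$ proves $\mathcal F^*\le\mathcal F_n^*+C\delta$. The choice $\lambda=1/\tau$ gives the required partition. The agreement with $Y$ is property 4 of Lemma 2. ∎

**Remark 1.** The bandwidth $h=(\log n/n)^{1/(d+2)}$ gives an error $O((\log n/n)^{1/(d+2)})$. No uniqueness, smoothness or stability of the optimal partition is assumed. Suppose in addition that $\mathcal F(v)-\mathcal F^*$ is at least a constant times the $k$-th power of the $L^1$ distance from $v$ to the set of minimizers. Then the choice $\tau=\delta^{1/(k+1)}$ shows that $F_\eta$ is within $O(\delta^{1/(k+1)})$ of a minimizer.

The term $h$ in Theorem 2 is the true size of the error caused by junctions.

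**Theorem 3.** *Let $f$ be uniform on the unit sphere $S^d$, $d\ge2$. Let $Q=3$ and $\alpha=\beta=0$, and let $\mathcal F$ be modularity with a sufficiently large fixed $\gamma$. If $(\log n/n)^{1/(d+2)}\le h\le1/C$, then with probability at least $1-Ch^{d-1}$,*

$$
ch\le\mathcal F^*-\mathcal F_n^*\le Ch .
$$

*Proof.* Here $\delta\le2h$, so the upper bound is Theorem 2.

A partition with an empty class has $\mathcal F\ge\gamma/2$. A fixed partition into three equal parts has $\mathcal F\le\gamma/3+C_d$. For large $\gamma$, the minimizer $v^*$ thus has three classes of positive volume, and it has least perimeter among partitions with these volumes.

By the double bubble theorem on $S^d$ [14, Theorem 1.13], every such partition is a standard double bubble. Its boundary $\Sigma$ consists of three spherical pieces meeting at $120^\circ$ along a $(d-2)$-sphere.

Let $\mathcal N(x,y)$ count the crossings of $\Sigma$ by the shortest geodesic from $x$ to $y$. Crofton's formula gives

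$$
\iint K_h(x-y)\,\mathcal N\,dx\,dy=|\Sigma|\int_{|w|<\pi}K_h\Big(2\sin\frac{|w|}2\Big)\Big(\frac{\sin|w|}{|w|}\Big)^{d-1}|w_1|\,dw
=\sqrt{\tfrac2\pi}\,h|\Sigma|+O(h^3).
$$

Almost everywhere, $1_{\{v^*(x)\ne v^*(y)\}}\le\mathcal N-1_{\{\mathcal N\ge2\}}$.

At scale $h$ around the junction, $\Sigma$ converges smoothly and uniformly to three half-hyperplanes. A nonempty open set of short segments crosses two of them transversally. Hence the pairs with $|x-y|\le h$ and $\mathcal N\ge2$ have measure at least $ch^{d+2}$, and $\iint K_h1_{\{\mathcal N\ge2\}}\ge ch^2$.

Since $\sum_ip_i(v^*)=2f^2|\Sigma|$, we conclude that

$$
\mathbb E\sum_ip_i(Y^*)\le\sum_ip_i(v^*)-ch+O(h^2).
$$

Here $\hat f$ does not enter the objective. By (13) and $\operatorname{Var}V_i(Y^*)\le1/n$, the fluctuations change $\mathcal F(Y^*)$ by more than $ch/2$ with probability at most $C/(nh^3)\le Ch^{d-1}$. Finally, $\mathcal F_n^*\le\mathcal F(Y^*)$. ∎

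### 3.4 Connection to Testing Surface Area

Let $\mathcal M=(\mathbb R/\mathbb Z)^d$ with Lebesgue measure. The surface area of a partition $u$ is $\operatorname{Per}(u)=\frac12\sum_ip_i(u)$. Its noise sensitivity is $\mathrm{NS}_h(u)=\Pr[u(X)\ne u(X+hN)]$, where $X$ is uniform and $N$ is a standard Gaussian vector. Neeman [17] proved the following result for two classes.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $d$, $Q$, $h>0$ and $\zeta\in(0,1)$, and every partition $u$, there is a partition $v$ with*

$$
\sqrt{2/\pi}\,h\operatorname{Per}(v)\le(1+\zeta)\,\mathrm{NS}_h(u),\qquad m(u\ne v)\le C\,\mathrm{NS}_h(u)/\zeta .
$$

*Consequently, for all $S>0$ and $\varepsilon\in(0,1)$, a tester with $O(\varepsilon^{-1}\zeta^{-3})$ nonadaptive label queries distinguishes the following cases with probability at least $2/3$:*

- $\operatorname{Per}(u)\le S$;
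- *$u$ differs on measure more than $\varepsilon$ from every partition of surface area at most $(1+\zeta)S$.*

*Proof.* Let $b=h/\sqrt2$ and $\eta(x)=\mathbb E\,u(x+bN)$. The Bakry–Ledoux inequality [3] states that $b|\nabla\eta_i|\le I(\eta_i)$. By the semigroup property, $\sum_i\int\eta_i(1-\eta_i)\,dm=\mathrm{NS}_h(u)$.

Apply Theorem 1 with $B=c_i=1$, $\rho=0$, $\epsilon=0$ and $\lambda=\zeta/(Cb)$. This gives the perimeter bound, together with $m(v\ne F_\eta)\le C\,\mathrm{NS}_h(u)/\zeta$. Also,

$$
m(u\ne F_\eta)\le2\int(1-u\cdot\eta)\,dm=2\,\mathrm{NS}_b(u)\le2\,\mathrm{NS}_h(u),
$$

where the last step follows from the Fourier expansion. This proves the first statement.

For the tester, take $h=c\varepsilon\zeta/S$ with a small absolute $c$, and put $t=\sqrt{2/\pi}\,hS$. The translation inequality for BV functions, averaged over $N$, gives $\mathrm{NS}_h(u)\le\sqrt{2/\pi}\,h\operatorname{Per}(u)$. So $\mathrm{NS}_h(u)\le t$ in the first case. In the second case $\mathrm{NS}_h(u)>(1+\zeta/2)t$, by the first statement applied with $\zeta/4$. By Chebyshev's inequality, $O(1/(\zeta^2t))$ independent pairs $(X,X+hN)$ distinguish the two cases. ∎

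## 4 Conclusion

The error bound of the plug-in classifier controls the boundary volume of a nearby partition, for any number of classes. This yields a convergence rate for multiway ratio cuts, normalized cuts and modularity, where previously only consistency was known. It also yields a surface area tester whose cost is independent of the dimension and the number of classes. The first-order dependence on the bandwidth is attained by modularity with three clusters. Our results on graph cuts assume Gaussian weights and a manifold without boundary, and we do not claim that the sampling term $\sqrt{\log n/(nh^d)}$ is optimal.
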